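# Preprocessing Under Uncertainty: Matroid Intersection and Parity over the Rationals with Polynomially Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In preprocessing under uncertainty, $k$ elements of an instance are not yet known, and the rest must be replaced by a short string that determines the optimum for every outcome. Fafianie, Hols, Kratsch, and Quyen (MFCS 2016) achieved this for unweighted Linear Matroid Intersection and asked about the weighted case, possibly with uncertain weights.

We give a positive answer for matroids represented over the rationals whose known weights are polynomially bounded integers, and we do so for the more general Linear Matroid Parity problem. Let there be $n$ elements, with known weights of absolute value at most $W$. A randomized algorithm, polynomial in the input length and in $W$, returns $\mathcal O(k^7+k^2\log(nW))$ bits that determine the optimum for every choice of presence and of real weights for the uncertain elements. The standard algebraic encoding grows linearly with $nW$, and $\Omega(k^2\log W)$ bits are necessary. The output is a string rather than an instance, and decoding takes time $2^{\mathcal O(k^5)}\log^{\mathcal O(1)}(nW)$. The main tool is a compression theorem for weighted symbolic determinants with low-rank coefficient matrices over fields of large characteristic.

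**Keywords and phrases** preprocessing, uncertainty, weighted matroid intersection, matroid parity, polynomial compression

## 1 Introduction

Suppose that we hold almost all of the input to an optimization problem, and only $k$ of its elements are still undecided. Can we replace the known part, in polynomial time, by a summary whose size is polynomial in $k$? This question was introduced as *dynamic sketching* by Assadi et al. [1] and as *preprocessing under uncertainty* by Fafianie, Kratsch, and Quyen [7]. It is nontrivial even for tractable problems, since the summary must serve $2^k$ outcomes and there is no time to examine them all.

For a single matroid, a minimum weight basis can be preprocessed even if the weights of the $k$ elements are uncertain [7]. For matching and matroid intersection, the general-purpose tool is algebraic. One writes the problem as a symbolic matrix, substitutes random field elements, and eliminates the rows and columns of the known part. What remains is a small matrix, essentially a Schur complement. This gives the results of Assadi et al. [1] on maximum matchings and of Fafianie, Hols, Kratsch, and Quyen [6] on largest common independent sets of two linear matroids. The latter authors ask whether their result extends to weights, including uncertain ones. They also name Linear Matroid Parity as a problem to be studied.

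The usual way to put a weight $c_e$ into a symbolic matrix is to multiply the variable $x_e$ by $t^{c_e}$ for a new indeterminate $t$ [3]. The optimum is then the lowest exponent of $t$ in a determinant. The Schur complement still has few entries, but each is now a rational function whose degree can be of order $nW$. Keeping only the lowest terms does not work, because they may cancel in any of exponentially many minors. Even with weights 0 and 1, the cheapest bases for two outcomes can differ in weight by $\Omega(n)$, as the two perfect matchings of an even cycle show.

**Our work.** We show that this dependence on $nW$ can be made logarithmic in characteristic zero and in large characteristic. We prove a compression theorem for symbolic matrices (Section 3), apply it to matroid parity and intersection (Section 4), and end with open problems (Section 5).

*Weighted matroid parity.* Consider an instance over $\mathbb Q$ with $n$ elements, $k$ of them uncertain, whose known weights are integers in $[-W,W]$. In randomized time polynomial in the input length and $W$, we compute $\mathcal O(k^7+k^2\log(nW))$ bits that determine the optimum for every choice of presence and real weights of the uncertain elements (Theorem 12 and Corollary 13). This includes weighted intersection of two matroids represented over $\mathbb Q$. The dependence on $W$ is optimal (Proposition 15). If all weights are fixed integers in $[-W,W]$ and we only compare the optimum with a fixed threshold, then $\mathcal O(k^7)$ bits suffice (Corollary 14).

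The result has three limitations:

- The running time is polynomial in $W$ rather than in $\log W$.
- Finite fields are covered only if their characteristic exceeds $8knW$.
- The output is not an instance of the problem, and decoding it takes time $2^{\mathcal O(k^5)}\log^{\mathcal O(1)}(nW)$.

*Symbolic matrices.* Multiplying a variable by a power series $1+y(t)$ with $y(0)=0$ changes no lowest term. We use this freedom to cancel coefficients. For example, take the entry $x_1+\dots+x_n$ with $c_e=e$. Random substitution gives a polynomial with $n$ unrelated coefficients, but a suitable multiplier for $x_1$ cancels all except the first. With several entries we cancel as much as possible in each, while keeping the earlier ones fixed. This gives a normal form that can be computed efficiently.

The normal form may still have many nonzero coefficients. For instance, once an entry $x$ has become a monomial in $t$, nothing can be cancelled in a second entry $x/(1-x)$. Our main observation is that the surviving coefficients carry little information. They can be recovered from the effect of rescaling $t$, and this effect can be reproduced by changing only $\mathcal O(k^2)$ variables. The dependence of a Schur complement on so few variables is described by $\mathcal O(k^4)$ parameters. These parameters are themselves long power series, so we cannot send them. Their mere existence, however, lets the decoder build a short list of candidates for each entry. The encoder never sees this list and sends only a fingerprint.

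**Further related work.** Compression by partial evaluation and Gaussian elimination was used by Wahlström [15] for cycles through specified vertices. He raised the same difficulty for the shortest such cycle; his construction needs characteristic two and is not covered here. Choudhary, Kumar, and Saggi [4] recently gave *subset sensitivity oracles*, which have fast queries and use space quadratic in $k$ for unweighted linear matroid parity. Their weighted oracles store polynomials in $t$ and use space linear in $W$ and in the order of the matrix. Eppstein and Vazirani [5] construct weighted matching-mimicking networks for at most three terminals. The weight reduction of Frank and Tardos [9] shortens weights in terms of the number of elements, but does not reduce that number.

Our list construction adapts the linear algebra argument of Rónyai, Babai, and Ganapathy [13] for counting zero-patterns, and it prunes candidates as in algorithms for weighted representative families [8]. General bounds on patterns over valued fields were proved by Basu and Patel [2]. Counting alone gives short encodings if $2^k$ preprocessing time is allowed (Lemma 11); the difficulty is to avoid that factor. The flows in Section 3 are a formal version of a standard proof of the constant rank theorem.

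## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $A[X,Y]$ for the submatrix of $A$ with rows $X$ and columns $Y$. Logarithms in asymptotic bounds are taken to be at least 1.

An instance of Weighted Linear Matroid Parity over a field $\mathbb F$ has a set $E$ of $n$ elements. Each $e\in E$ is a pair of vectors $a_e,b_e$ over $\mathbb F$. A set $X\subseteq E$ is *independent* if its $2|X|$ vectors are linearly independent, and we seek an independent set of maximum weight. We are also given a set $F\subseteq E$ of $k\ge1$ *uncertain* elements. The other elements have integer weights $w_e\in[-W,W]$, where $W\geq 1$. For $S\subseteq F$ let

$$\operatorname{opt}(S)=\max\{w(X): X\subseteq E\setminus F,\ X\cup S\text{ is independent}\},$$

which is $-\infty$ if $S$ is dependent. We call these $2^k$ values the *table* of the instance. Over $\mathbb Q$ and over finite fields, any one of them can be computed in polynomial time by the algorithm of Iwata and Kobayashi [10].

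Let $\mathbb O=\mathbb F[[t]]$. For a Laurent series $g$ in $t$, its *valuation* $v(g)$ is its lowest exponent, with $v(0)=\infty$. Given nonnegative integer costs $c_1,\dots,c_m$, the cost of a monomial $\prod_e x_e^{j_e}$ is $\sum_e j_ec_e$. For $f\in\mathbb F[x_1,\dots,x_m]$, let $\mu(f)$ be the least cost of a monomial of $f$, with $\mu(0)=\infty$. Let $\operatorname{in}(f)$ be the sum of the terms of $f$ that have this cost.

By the Schwartz–Zippel lemma [14, 16], a nonzero polynomial of degree at most $D$ vanishes at a uniformly random point of $(\mathbb F_q\setminus\{0\})^m$ with probability at most $D/(q-1)$. We also use standard fingerprints [11].

▶ **Lemma 1.** *Given a string of $\ell$ bits, an integer $\Lambda\geq1$, and $\varepsilon\in(0,1)$, one can compute a random fingerprint of $\mathcal O(\log(\ell\Lambda/\varepsilon))$ bits in time polynomial in $\ell$ and $\log(\Lambda/\varepsilon)$. For every fixed list of at most $\Lambda$ strings of length $\ell$ that contains the given string, the fingerprint identifies it in the list with probability at least $1-\varepsilon$.*

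The fingerprint is a random prime of size $(\ell\Lambda/\varepsilon)^{\mathcal O(1)}$ together with the residue of the string, read as an integer. It works because the differences to the other strings have at most $\ell\Lambda$ prime divisors in total.

## 3 Symbolic matrices

In this section we consider an $r\times r$ matrix

$$A(x)=A_0+x_1A_1+\dots+x_mA_m$$

over a field $\mathbb F$, with costs $c_e$ on its variables. We assume that $A_1,\dots,A_m$ have rank at most $\rho$, where $1\le\rho\le r$. Rows and columns are indexed by a disjoint union $I\cup T$ with $|T|=\kappa\ge1$, and the polynomial $\varphi_1=\det A[I,I]$ is assumed to be nonzero. Put $d=\kappa^2+1$, and let $\varphi_2,\dots,\varphi_d$ be the polynomials $\det A[I\cup\{i\},I\cup\{j\}]$ for $i,j\in T$. Dividing them by $\varphi_1$ gives the entries of the Schur complement of $A[I,I]$.

▶ **Theorem 2.** *Let $A(x)$ be as above, over a finite field $\mathbb F=\mathbb F_q$ whose characteristic exceeds a given integer $N\ge1$, and let $\varepsilon\in(0,1)$. A randomized algorithm, running in time polynomial in $r$, $m$, $\max_e c_e$, $N$, $\log q$, and $\log(1/\varepsilon)$, returns*

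$$\mathcal O\big(\rho^2\kappa^6\log(q\rho\kappa)+\kappa^2\log(1/\varepsilon)\big)$$

*bits. From these, a deterministic decoder computes a tuple $P\in\mathbb F[t]^d$ in time $(q\rho\kappa)^{\mathcal O(\rho^2\kappa^4)}\log^{\mathcal O(1)}(1/\varepsilon)$. For every fixed family $\mathcal Q$ of $d$-variate polynomials over $\mathbb F$ of degree at most $D$, we have*

$$\min\{v(Q(P)),\,N+1\}=\min\{\mu(Q(\varphi_1,\dots,\varphi_d)),\,N+1\}\qquad\text{for all }Q\in\mathcal Q$$

*with probability at least $1-\varepsilon-r(d^2+1+D|\mathcal Q|)/(q-1)$.*

We first give the decoder's tool for building lists. We then construct the tuple $P$, and finally show that its entries lie on short lists.

### 3.1 Short lists

In this subsection $\mathbb F$ may be $\mathbb Q$ or any finite field. Let $Z$ be a finite set with $|Z|\ge2$. For $j\in[J]$ and $z\in Z$, let $g_{j,z}\in\mathbb F[t][\alpha_1,\dots,\alpha_L]$ have degree at most $\delta$ in $\alpha$. Consider a point $\alpha^*\in\mathbb L((t))^L$, where $\mathbb L$ is any extension field of $\mathbb F$. We say that $\alpha^*$ *selects* the word $\pi\in Z^J$ if

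$$v(g_{j,\pi_j}(\alpha^*))<v(g_{j,z}(\alpha^*))\qquad\text{for all }j\in[J]\text{ and }z\ne\pi_j .$$

▶ **Lemma 3.** *One can compute a list of at most $(J\delta+1)^L$ words that contains every word selected by some point. The time is polynomial in this bound and in the dense encoding length of the $g_{j,z}$. If each $g_{j,z}$ is a power of $t$ times a polynomial in $\mathbb F[\alpha]$, the exponents of $t$ may be encoded in binary.*

**Proof.** For a word $\pi$ of length $j$, let $g_\pi=\prod_{i\le j}g_{i,\pi_i}$. For $j=0,1,\dots,J$ we build a list containing the length-$j$ prefixes of all selected words. To pass to the next length, first extend each word by each letter. Then, as long as the polynomials $g_\pi$ of the list satisfy a nontrivial relation $\sum_\pi\zeta_\pi g_\pi=0$ over $\mathbb F(t)$, delete a word $\pi$ that minimizes $v(\zeta_\pi)$.

Suppose that the deleted word is a prefix of a word selected by $\alpha^*$. Then $v(g_\pi(\alpha^*))$ is finite and strictly smaller than $v(g_{\pi'}(\alpha^*))$ for all $\pi'\neq\pi$. So, at $\alpha^*$, the sum has a unique term of least valuation and cannot vanish, a contradiction.

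The polynomials that remain are linearly independent over $\mathbb F(t)$ and have degree at most $J\delta$. Hence there are at most $(J\delta+1)^L$ of them. All steps are linear algebra on matrices of polynomial size. In the special case, we find a relation over $\mathbb F$ after removing the powers of $t$. Among the words that occur in it, we delete one whose removed exponent is largest. ◀

### 3.2 A normal form

For the rest of Section 3 we work under the assumptions of Theorem 2. Choose $\gamma\in(\mathbb F\setminus\{0\})^m$ uniformly at random. With new variables $y=(y_1,\dots,y_{m+d})$, define

$$x_e(y)=\gamma_et^{c_e}(1+y_e),\qquad \Phi_i(y)=\varphi_i(x(y))+t^Ny_{m+i}\qquad(e\in[m],\ i\in[d]).$$

The last $d$ variables will absorb all terms of degree above $N$. For every nonzero $f\in\mathbb F[x]$ we have

$$f(x(y))\equiv t^{\mu(f)}\operatorname{in}(f)\big(\gamma_1(1+y_1),\dots,\gamma_m(1+y_m)\big)\pmod{t^{\mu(f)+1}}.\tag{1}$$

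In particular, if $\operatorname{in}(f)(\gamma)\ne0$, then $v(f(x(\eta)))=\mu(f)$ for *every* $\eta\in(t\mathbb O)^{m+d}$.

Let $\mathbb A$ be the local ring of fractions of polynomials in $\mathbb F[t,y]$ whose denominator has a nonzero constant term. For $B\subseteq[m+d]$ with $|B|=l\le d$, consider the Jacobian minor

$$M_B=\det(\partial\Phi_i/\partial y_b)_{i\in[l],\,b\in B},\qquad M_\emptyset=1 .$$

Let $t^{\delta_l}$ be the largest power of $t$ that divides all $M_B$ with $|B|=l$. It exists because $B=\{m+1,\dots,m+l\}$ gives $M_B=t^{Nl}$. Put $\lambda_l=\delta_l-\delta_{l-1}$. We call $B$ *tight* if $M_B/t^{\delta_{|B|}}$ is a unit of $\mathbb A$, that is, if $v(M_B(0))=\delta_{|B|}$.

By the chain rule, $M_B$ is the product of $\prod_{e\in B\cap[m]}\gamma_e$, a power of $t$, and $f_B(x(y))$. Here $f_B\in\mathbb F[x]$ has degree at most $dr$, and neither $f_B$ nor the power of $t$ depends on $\gamma$. By (1), the numbers $\delta_l$ and the sets attaining them do not depend on $\gamma$ either. Fix one attaining set $B$ for each $l\in[d]$. Call $\gamma$ *good* if it is not a zero of $\operatorname{in}(\varphi_1)$ or of any of these $d$ polynomials $\operatorname{in}(f_B)$. Then

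$$\Pr[\gamma\text{ is not good}]\le r(d^2+1)/(q-1).\tag{2}$$

From now on we assume that $\gamma$ is good, so there is a tight set of every size up to $d$.

Given a tight set $B$ of size $l-1$ and $e\notin B$, define a derivation by

$$V_eG=\frac1{M_B}\det\frac{\partial(\Phi_1,\dots,\Phi_{l-1},G)}{\partial(y_B,\,y_e)} .$$

Expanding along the last row gives

$$V_e=\frac{\partial}{\partial y_e}+\sum_{b\in B}\pm\frac{M_{(B\cup\{e\})\setminus\{b\}}}{M_B}\,\frac{\partial}{\partial y_b}.$$

All coefficients lie in $\mathbb A$, because $B$ is tight. Thus $V_e$ is an $\mathbb F[t]$-linear derivation of $\mathbb A$, and

$$V_e\Phi_i=0\quad(i<l),\qquad V_e\Phi_l=\pm M_{B\cup\{e\}}/M_B\in t^{\lambda_l}\mathbb A .\tag{3}$$

Informally, $V_e$ moves $y_e$ and uses the variables in $B$ to keep the first $l-1$ entries fixed.

▶ **Lemma 4.** *We have $0\le\lambda_l\le N$ for all $l\in[d]$. The numbers $\delta_l$, and tight sets $\emptyset=B_0\subset B_1\subset\dots\subset B_d$ with $|B_l|=l$, can be computed in polynomial time.*

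Here and in Lemma 6, polynomial time refers to the parameters listed in Theorem 2.

**Proof.** Expansion along the last row shows that $\delta_l\ge\delta_{l-1}$. Let $B=B_{l-1}$ be tight. The variable $y_{m+l}$ does not occur in $\Phi_1,\dots,\Phi_{l-1}$. Hence $m+l\notin B$ and $V_{m+l}\Phi_l=t^N$, which gives $\lambda_l\le N$.

Consider the Jacobian matrix of $(\Phi_1,\dots,\Phi_l)$. Since $\gamma$ is good, its $l\times l$ minors generate the ideal $t^{\delta_l}\mathbb A$. By adding $\mathbb A$-multiples of the columns in $B$, we can turn each column $e\notin B$ into $(0,\dots,0,V_e\Phi_l)^T$. These operations preserve the ideal, so it is generated by the minors $M_{B\cup\{e\}}$. As $\mathbb A$ is a local domain, some $B\cup\{e\}$ is tight. We find it, together with $\delta_l$, by minimizing $v(M_{B\cup\{e\}}(0))$ over $e$. ◀

We now integrate these derivations. This is where the characteristic matters. Let $\mathbb J=\mathbb O[s]/(s^{N+1})$, a local ring with maximal ideal $(t,s)$.

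▶ **Lemma 5.** *Let $R$ be $\mathbb O$ or $\mathbb J$, with maximal ideal $\mathfrak n$. Let $V$ be an $\mathbb F[t]$-linear derivation of $\mathbb A$, let $\eta\in\mathfrak n^{m+d}$, and let $\tau\in\mathfrak n$. Define $\eta'\in\mathfrak n^{m+d}$ by $\eta'_e=\sum_{j=0}^N\frac{\tau^j}{j!}(V^jy_e)(\eta)$. Then, for all $G\in\mathbb A$,*

$$G(\eta')\equiv\sum_{j=0}^N\frac{\tau^j}{j!}(V^jG)(\eta)\pmod{\tau^{N+1}R}.$$

**Proof.** Denominators of elements of $\mathbb A$ evaluate to units at $\eta$ and $\eta'$, and $N!$ is invertible. So both sides are defined. By the Leibniz rule, both are $\mathbb F[t]$-algebra homomorphisms from $\mathbb A$ to $R/\tau^{N+1}R$. They agree on every $y_e$, hence on all of $\mathbb A$. ◀

We say that $\eta'$ is obtained by *following $V$ for time $\tau$*. A *normal form* is a tuple $P\in\mathbb F[t]^d$ such that $\deg P_l\le\lambda_l$ for all $l$ and $P=\Phi(\eta)$ for some $\eta\in(t\mathbb O)^{m+d}$.

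▶ **Lemma 6.** *A normal form can be computed in polynomial time.*

**Proof.** Start with $\eta=0$. Before step $l$ we have $P_1,\dots,P_{l-1}$ and a point $\eta\in(t\mathbb O)^{m+d}$ with $\Phi_i(\eta)\equiv P_i\pmod{t^{N+1}}$ for $i<l$. Let $P_l$ consist of the terms of $\Phi_l(\eta)$ of degree at most $\lambda_l$, and put

$$\tau=(P_l-\Phi_l(\eta))/t^{\lambda_l}\in t\mathbb O .$$

Write $B_l=B_{l-1}\cup\{e\}$, and take $V_e$ with respect to $B_{l-1}$. Then $V_e\Phi_l=t^{\lambda_l}\xi$ for a unit $\xi$ of $\mathbb A$. The derivation $V=\xi^{-1}V_e$ satisfies $V\Phi_i=0$ for $i<l$, as well as $V\Phi_l=t^{\lambda_l}$ and $V^2\Phi_l=0$. Follow $V$ for time $\tau$. By Lemma 5, the new point satisfies $\Phi_i(\eta')\equiv P_i\pmod{t^{N+1}}$ for all $i\le l$. This remains true when $\eta'$ is reduced modulo $t^{N+1}$.

After step $d$, adding $(P_i-\Phi_i(\eta))/t^N\in t\mathbb O$ to each $\eta_{m+i}$ turns the congruences into equalities. Hence $P$ is a normal form.

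It remains to compute $\eta'$ modulo $t^{N+1}$. We have $\eta'=Y(\tau)$, where

$$Y(s)=\sum_{j=0}^NY_js^j,\qquad Y_j=(V^jy)(\eta)/j!.$$

Lemma 5, with $R=\mathbb J$ and time $s$, gives $\frac{d}{ds}Y\equiv(Vy)(Y)\pmod{s^N}$. So, for $j<N$, the vector $(j+1)Y_{j+1}$ is the coefficient of $s^j$ in $(Vy)(Y_0+\dots+Y_js^j)$. Since $Vy$ has entries in $\mathbb A$, this recurrence can be run modulo $t^{N+1}$.

The entries of $Vy$ vanish outside $B_l$, and

$$Vy_b=\pm\frac{M_{B_l\setminus\{b\}}/t^{\delta_{l-1}}}{M_{B_l}/t^{\delta_l}}\qquad(b\in B_l).$$

To evaluate them, we substitute the current polynomials in $t$ and $s$ for $y$ and compute the two minors exactly in $\mathbb F[t,s]$. Each Jacobian entry is a sum of at most $r$ determinants, and all degrees are polynomially bounded. We then divide by the powers of $t$ and invert the denominator modulo $(t^{N+1},s^{N+1})$. There are $dN$ such rounds in total. ◀

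### 3.3 There are few normal forms

Fix a normal form $P=\Phi(\eta)$ and an index $l\in[d]$, and let $B=B_{l-1}$. For a vector $u=(u_b)_{b\in B}$, we write $\eta+u$ for the result of adding $u_b$ to $\eta_b$ for each $b\in B$.

Rescaling $t$ changes all variables. The next lemma shows that the variables in $B$ can reproduce its effect, exactly on the first $l-1$ entries and to the precision we need on the $l$th.

▶ **Lemma 7.** *There is $u\in(s\mathbb J)^B$ such that, in $\mathbb J$,*

$$\Phi_i(\eta+u)=P_i((1+s)t)\quad(i<l),\qquad\Phi_l(\eta+u)\equiv P_l((1+s)t)\pmod{t^{\lambda_l}\mathbb J}.$$

**Proof.** Let $\omega\colon\mathbb O\to\mathbb J$ be the substitution $t\mapsto(1+s)t$. Define

$$\tilde\eta_e=(1+s)^{c_e}(1+\omega(\eta_e))-1\quad(e\in[m]),\qquad\tilde\eta_{m+i}=(1+s)^N\omega(\eta_{m+i})\quad(i\in[d]).$$

Then $x_e(\tilde\eta)=\omega(x_e(\eta))$ and $t^N\tilde\eta_{m+i}=\omega(t^N\eta_{m+i})$. The coefficients of $\varphi_i$ lie in $\mathbb F$ and are fixed by $\omega$. Hence $\Phi_i(\tilde\eta)=P_i((1+s)t)$ for all $i$. Moreover, $\tilde\eta\equiv\eta\pmod s$.

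Starting from $\tilde\eta$, follow $V_e$ for time $\tau_e=\eta_e-\tilde\eta_e\in s\mathbb J$, for each $e\notin B$ in turn. We have $V_ey_e=1$ and $V_ey_{e'}=0$ for $e'\notin B\cup\{e\}$. So this step sets coordinate $e$ to $\eta_e$ and leaves the other coordinates outside $B$ alone. It changes those in $B$ by multiples of $s$. The final point is therefore of the form $\eta+u$ with $u\in(s\mathbb J)^B$.

Since $\tau_e^{N+1}=0$, the congruence in Lemma 5 is an equality. By (3), no step changes $\Phi_i$ for $i<l$. Also $V_e^j\Phi_l\in t^{\lambda_l}\mathbb A$ for all $j\ge1$, so each step changes $\Phi_l$ by an element of $t^{\lambda_l}\mathbb J$. ◀

Next we use the rank bound to describe the dependence on $u$ by few parameters.

▶ **Lemma 8.** *There are explicit polynomials $\psi_1,\dots,\psi_d\in\mathbb F[\alpha_1,\dots,\alpha_L,u]$ that depend only on $\kappa$, $\rho$, and $l$, with $L=\mathcal O(\rho^2\kappa^4)$ and total degree at most $D_0=\mathcal O(\rho\kappa^2)$, such that the following holds. For some $\alpha^*\in\mathbb F((t))^L$, we have $\Phi_i(\eta+u)=\psi_i(\alpha^*,u)$ for all $i$, as polynomials in the $l-1$ variables $u$.*

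**Proof.** Let $\bar A=A(x(\eta))$. For $b\in B\cap[m]$, factor $\gamma_bt^{c_b}A_b$ as an $r\times\rho$ matrix times a $\rho\times r$ matrix. For the other $b\in B$, take two zero factors. Concatenating the factors gives

$$A(x(\eta+u))=\bar A+A'UA'',$$

where $U$ is the diagonal matrix that repeats each $u_b$ exactly $\rho$ times. Let $K$ be the index set of $U$.

As $\gamma$ is good, $\bar A[I,I]$ is invertible over $\mathbb F((t))$. Let $G$ be its Schur complement in $\left(\begin{smallmatrix}\bar A&A'\\A''&0\end{smallmatrix}\right)$. The rows and columns of $G$ are indexed by $T\cup K$. Each $\varphi_i$ is a minor with rows $I\cup T'$ and columns $I\cup T''$, where $|T'|=|T''|\le1$. Block elimination gives

$$\begin{aligned}\varphi_i(x(\eta+u))&=\det\begin{pmatrix}\bar A[I\cup T',I\cup T'']&A'[I\cup T',K]\\-UA''[K,I\cup T'']&\mathrm{Id}\end{pmatrix}\\&=\det\bar A[I,I]\cdot\det\begin{pmatrix}G[T',T'']&G[T',K]\\-UG[K,T'']&\mathrm{Id}-UG[K,K]\end{pmatrix}.\end{aligned}$$

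The remaining summand of $\Phi_i(\eta+u)$ is an affine function of $u$. As parameters we take $\det\bar A[I,I]$, the $(\kappa+\rho(l-1))^2$ entries of $G$, and the $dl$ coefficients of these affine functions. ◀

▶ **Lemma 9.** *Given only $\mathbb F,\kappa,\rho,N,\lambda_l$, and $P_1,\dots,P_{l-1}$, one can compute a list of polynomials of degree at most $\lambda_l$ that contains $P_l$. The length of the list and the running time are $(q\rho\kappa)^{\mathcal O(\rho^2\kappa^4)}$.*

**Proof.** Take $\psi$ and $\alpha^*$ from Lemma 8. The algorithm knows $\psi$ but not $\alpha^*$. Let $C(\alpha)$ be the Jacobian matrix of $(\psi_1,\dots,\psi_{l-1})$ with respect to $u$ at $u=0$. Let $\Delta=\det C$, with $\Delta=1$ if $l=1$. Since $B$ is tight, $\Delta(\alpha^*)=M_B(\eta)\neq0$.

*Step 1: solving for $u$.* Write $u=u^{(1)}s+\dots+u^{(N)}s^N$ with unknown vectors $u^{(j)}$. For $i<l$ and $j\in[N]$, equate the coefficients of $s^j$ in $\psi_i(\alpha,u)$ and in $P_i((1+s)t)$. The equations for a given $j$ have the form

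$$C(\alpha)\,u^{(j)}=\beta_j-\Sigma_j .$$

Here $\beta_j$ is a known vector of polynomials in $t$ of degree at most $N$. Each term of $\Sigma_j$ is a polynomial in $\alpha$ of degree at most $D_0$, multiplied by entries of $u^{(j_1)},\dots,u^{(j_h)}$, where $h\ge2$ and $j_1+\dots+j_h=j$. So the equations have a unique solution wherever $\Delta\ne0$.

We claim that the entries of $\Delta^{2j-1}u^{(j)}$ lie in $\mathbb F[t][\alpha]$, with degree at most $(2j-1)dD_0$ in $\alpha$ and at most $jN$ in $t$. This follows by induction from

$$\Delta^{2j-1}u^{(j)}=\operatorname{adj}(C)\,\Delta^{2j-2}(\beta_j-\Sigma_j).$$

Indeed, a term with $h$ factors has denominator $\Delta^{2j-h}$, which divides $\Delta^{2j-2}$. For the degrees, note that $\Delta$ has degree at most $dD_0$, and the entries of $\operatorname{adj}(C)$ have degree at most $(d-1)D_0$.

*Step 2: isolating the coefficients of $P_l$.* Substitute this solution into $\psi_l$ and expand in powers of $1+s$:

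$$\psi_l(\alpha,u)\equiv\Delta^{-2N}\sum_{j=0}^NH_j(\alpha)(1+s)^j\pmod{s^{N+1}}.$$

The polynomials $H_j\in\mathbb F[t][\alpha]$ can be computed from the given data, and they have degree $\mathcal O(NdD_0)$ in $\alpha$.

At $\alpha=\alpha^*$, the vector $u$ of Lemma 7 satisfies the equations of Step 1, so it is their unique solution. Write $P_l=\sum_{j\le\lambda_l}\pi_jt^j$. Then

$$P_l((1+s)t)=\sum_{j\le\lambda_l}\pi_jt^j(1+s)^j .$$

The powers $(1+s)^0,\dots,(1+s)^N$ form an $\mathbb O$-basis of $\mathbb J$, and $\lambda_l\le N$. Comparing coefficients in Lemma 7 shows that $H_j(\alpha^*)/\Delta(\alpha^*)^{2N}\in\pi_jt^j+t^{\lambda_l}\mathbb O$. Therefore

$$\frac{H_j(\alpha^*)}{t^j\Delta(\alpha^*)^{2N}}\in\pi_j+t\mathbb O\qquad(0\le j<\lambda_l).\tag{4}$$

*Step 3: the list.* For $0\le j<\lambda_l$ and $z\in\mathbb F$, put

$$g_{j,z}=(t^j\Delta^{2N})^{q-1}-(H_j-z\,t^j\Delta^{2N})^{q-1}.$$

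By (4), the quotient $g_{j,z}(\alpha^*)/(t^j\Delta(\alpha^*)^{2N})^{q-1}$ is a power series with constant term $1-(\pi_j-z)^{q-1}$. This constant is 1 if $z=\pi_j$ and 0 otherwise. Thus $\alpha^*$ selects the word $(\pi_0,\dots,\pi_{\lambda_l-1})$, which is empty if $\lambda_l=0$.

We apply Lemma 3 and extend each word by all $q$ values for $\pi_{\lambda_l}$. The resulting list contains $P_l$ and has length at most $q\cdot\mathcal O(qN^2dD_0)^L$. Since $N<q$, this is $(q\rho\kappa)^{\mathcal O(\rho^2\kappa^4)}$. All polynomials involved can be expanded within the same time bound. ◀

**Proof of Theorem 2.** The encoder chooses $\gamma$ and computes a normal form $P$ by Lemmas 4 and 6. If a step fails because $\gamma$ is not good, it returns a default string. Otherwise it outputs a description of $\mathbb F$, the numbers $\kappa,\rho,N,\lambda_1,\dots,\lambda_d$, and a fingerprint of each $P_l$. For the fingerprints it uses Lemma 1 with error $\varepsilon/d$ and the list length from Lemma 9. Each one takes $\mathcal O(\rho^2\kappa^4\log(q\rho\kappa)+\log(1/\varepsilon))$ bits, which gives the stated size.

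For $l=1,\dots,d$, the decoder computes the list of Lemma 9 and picks the member with the right fingerprint. The lists that belong to the true tuple $P$ do not depend on the randomness of the fingerprints. So, for good $\gamma$, the decoder recovers $P$ with probability at least $1-\varepsilon$.

Finally, let $Q\in\mathcal Q$ and $f=Q(\varphi_1,\dots,\varphi_d)$, a polynomial of degree at most $Dr$. From $P=\Phi(\eta)$ we get $Q(P)\equiv f(x(\eta))\pmod{t^{N+1}}$. The claimed equality follows at once if $f=0$, and it follows from (1) if $\operatorname{in}(f)(\gamma)\ne0$. The Schwartz–Zippel lemma, a union bound over $\mathcal Q$, and (2) give the error probability. ◀

## 4 Weighted matroid parity and intersection

In this section we encode the table of a Weighted Linear Matroid Parity instance. We first express it by a symbolic matrix. We then treat instances so large that the table can be computed outright, and use Theorem 2 for all others.

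### 4.1 The matrix

By keeping a maximal independent set of coordinates and appending zeros, we may assume that all vectors lie in $\mathbb F^{2n}$. For every pair of distinct unit vectors, add a *padding* element of weight 0. Let $E^+$ consist of $E\setminus F$ and the padding elements. Give each $e\in E^+$ a variable $x_e$ of cost $c_e=W-w_e\in[0,2W]$. For $S\subseteq F$, let

$$f_S=\sum_{X\subseteq E^+,\ |X|=n-|S|}\det(S\cup X)\prod_{e\in X}x_e ,$$

where $\det(S\cup X)$ is the determinant of the $2n$ vectors, listed pair by pair. Padding elements extend any independent set to one of size $n$ without changing its weight. Hence $f_\emptyset\neq0$, and

$$\mu(f_S)=W(n-|S|)-\operatorname{opt}(S)\in\{0,\dots,2nW\}\cup\{\infty\}.\tag{5}$$

Let $Y=\sum_{e\in E^+}x_e(a_eb_e^T-b_ea_e^T)$. Let $U$ be the matrix whose $2k$ columns are the vectors of the uncertain elements, and put

$$A=\begin{pmatrix}Y&U\\-U^T&0\end{pmatrix}.$$

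Let $I$ index the first block and $T$ the second, and let $T_S\subseteq T$ correspond to the vectors of $S$. We use Lovász's identity [12] (see also [3]): for any family of pairs in $\mathbb F^{2n}$,

$$\det\Big(\sum_ex_e(a_eb_e^T-b_ea_e^T)\Big)=\Big(\sum_{|X|=n}\det(X)\prod_{e\in X}x_e\Big)^2 .$$

In particular, $\det Y=f_\emptyset^2\ne0$. So $A$ has the form required in Section 3, with $\rho=2$, $\kappa=2k$, and $r=2n+2k$. The Schur complement of $Y$ is $G=U^TY^{-1}U$.

▶ **Lemma 10.** *For all $S\subseteq F$ we have $\det Y\cdot\det G[T_S,T_S]=f_S^2$.*

**Proof.** Let $U_S$ consist of the columns $T_S$ of $U$. Let $Z$ be block diagonal with a block $\left(\begin{smallmatrix}0&z_e\\-z_e&0\end{smallmatrix}\right)$ for each $e\in S$. Lovász's identity for $E^+\cup S$ gives

$$\Big(\sum_{S'\subseteq S}f_{S'}\prod_{e\in S'}z_e\Big)^2=\det(Y+U_SZU_S^T)=\det Y\cdot\det(\mathrm{Id}+Z\,G[T_S,T_S]).$$

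Compare the terms of degree $2|S|$ in $z$, using $\det Z=\prod_{e\in S}z_e^2$. ◀

### 4.2 Instances whose table can be computed

Let $\alpha$ consist of a variable $\alpha_0$ and a $T\times T$ matrix $\hat G$ of variables. Put $\hat f_S=\alpha_0\det\hat G[T_S,T_S]$. These polynomials have $4k^2+1$ variables and degree at most $2k+1$, and they depend only on $k$.

Let $\mathbb L$ be obtained from $\mathbb F$ by adjoining independent indeterminates $\xi_e$ for $e\in E^+$. Substituting $x_e=\xi_et^{c_e}$ into $(\det Y,G)$ gives a point $\alpha^*$ over $\mathbb L((t))$. By Lemma 10,

$$v(\hat f_S(\alpha^*))=2\mu(f_S)\qquad\text{for all }S\subseteq F.\tag{6}$$

▶ **Lemma 11.** *Over $\mathbb Q$ or any finite field, the table can be encoded in $\mathcal O(k^3+k^2\log(nW))$ bits, apart from a description of the field, with error probability at most $4^{-k}$. Encoding takes time polynomial in $2^k$ and the input length. Decoding takes time polynomial in $2^{k^3}$, $\log(nW)$, and the length of the field description.*

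**Proof.** Compute the table by [10], and store $k$, $n$, and $W$. Let $b=2^k$, and let $h$ be the least integer with $b^h>2nW+1$. Write each $\mu(f_S)$ with $h$ digits in base $b$, representing $\infty$ by $b^h-1$. We encode one digit position at a time, for all $S$ together, starting with the most significant.

Consider the position of value $b^i$. Let $\beta_S$ be the contribution of the higher digits of $\mu(f_S)$, which the decoder already knows. For $0\le z<b$ put

$$g_{S,z}=\hat f_S^{\,b-1-z}\prod_{j=1}^zt^{2(\beta_S+jb^i)-1}.$$

If $\mu(f_S)=\infty$, then $g_{S,z}(\alpha^*)$ is nonzero only for $z=b-1$. Otherwise, by (6), passing from $z-1$ to $z$ changes the valuation by $2(\beta_S+zb^i-\mu(f_S))-1$. This number is negative if $z$ is at most the true digit, and positive if $z$ is larger. So $\alpha^*$ selects the word formed by the $2^k$ true digits. Lemma 3, with binary exponents, places this word on a list of length $2^{\mathcal O(k^3)}$.

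If $h\le2^{k^3}$, we send a fingerprint of the word with error $4^{-k}/h$. Otherwise the input is long enough for the encoder to compute the list itself, and we send the position of the word. Either way, each of the $h=\mathcal O(1+\log(nW)/k)$ digit positions costs $\mathcal O(k^3)$ bits. ◀

### 4.3 The preprocessing

▶ **Theorem 12.** *There is a randomized algorithm that, given an instance of* Weighted Linear Matroid Parity *over $\mathbb Q$ with $n$ elements, a set $F$ of $k$ uncertain elements, and integer weights in $[-W,W]$ on the other elements, runs in time polynomial in the input length and $W$, and returns*

$$\mathcal O(k^7+k^2\log(nW))$$

*bits. With probability at least $1-4^{-k}$, a deterministic decoder recovers from them the values $\operatorname{opt}(S)$ for all $S\subseteq F$. The decoder runs in time $2^{\mathcal O(k^5)}\log^{\mathcal O(1)}(nW)$.*

*The same holds over a finite field $\mathbb F_q$ of characteristic greater than $8knW$, with $\mathcal O(k^6\log q)$ additional bits and an additional factor $q^{\mathcal O(k^4)}$ in the decoding time.*

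**Proof.** Let $\sigma$ be the input length plus $W$. If $\sigma\ge2^k$, then Lemma 11 runs in time polynomial in $\sigma$, and we are done. So assume that $\sigma<2^k$. In particular, $n,W<2^k$. Put $N=8knW$, and let $C$ be a sufficiently large absolute constant.

We first move to a suitable finite field. Over $\mathbb Q$, clear denominators. For each $S$ with $f_S\ne0$, fix a monomial of least cost in $f_S$. Its coefficient is a nonzero integer with $\sigma^{\mathcal O(1)}$ bits. At most $2^k\sigma^{\mathcal O(1)}=2^{\mathcal O(k)}$ primes divide one of these coefficients. Reduce the instance modulo a random prime between $2^{Ck}$ and $2^{Ck+1}$. This prime exceeds $N$. Reduction creates no new monomials, so all values $\mu(f_S)$ are preserved with probability at least $1-4^{-k}/4$.

Over $\mathbb F_q$, we instead pass to the smallest extension with at least $2^{Ck}$ elements. In both cases the required prime or irreducible polynomial is found by sampling, with failure probability at most $4^{-k}/4$.

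Now apply Theorem 2 to $A$, with the above $N$ and with $\varepsilon=4^{-k}/4$. We append $n$ and $W$ to the output. For $S\neq\emptyset$, let $Q_S$ be the determinant of the matrix formed by the coordinates indexed by $T_S\times T_S$. The corresponding entries of $\varphi$ form the matrix $\det Y\cdot G[T_S,T_S]$, so Lemma 10 gives

$$Q_S(\varphi)=(\det Y)^{2|S|-1}f_S^2=f_\emptyset^{\,4|S|-2}f_S^2 .$$

Let $Q_\emptyset$ be the first coordinate, so that $Q_\emptyset(\varphi)=f_\emptyset^2$. By (5), each $\mu(Q_S(\varphi))$ is either infinite or at most $4k\cdot2nW=N$.

These $2^k$ polynomials have degree at most $2k$. For large $C$, the last error term in Theorem 2 is therefore at most $4^{-k}/4$. Thus, with total error at most $4^{-k}$, the decoder learns every $\mu(Q_S(\varphi))$. Since $\mu$ is additive on products, it obtains $\mu(f_\emptyset)$ and then every $\mu(f_S)$. Equation (5) gives the table.

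The field we used has size $2^{\mathcal O(k)}$ in the rational case and at most $q\,2^{\mathcal O(k)}$ in the finite case. With $\rho=2$ and $\kappa=2k$, Theorem 2 gives the stated size and running times. ◀

The table contains all that is needed for uncertain presence and uncertain weights.

▶ **Corollary 13.** *Consider* Weighted Linear Matroid Parity *or* Weighted Linear Matroid Intersection *over $\mathbb Q$, with integer weights in $[-W,W]$ outside $F$. Within the time, size, and error bounds of Theorem 12, one can compute a string that determines the maximum weight of a solution avoiding $F'$, for all $F'\subseteq F$ and all real weights on $F\setminus F'$. The same holds for the minimum or maximum weight of a solution of maximum cardinality.*

**Proof.** For weights $w'$ on the uncertain elements, the optimum is the maximum of $w'(S)+\operatorname{opt}(S)$ over $S\subseteq F\setminus F'$. If two matroids represent $e$ by $a_e$ and $b_e$, then their common independent sets are the independent sets of the pairs $(a_e,0),(0,b_e)$.

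For the last statement, negate the weights if we minimize, and add $2nW+1$ to each known weight. The new value $\operatorname{opt}(S)$ determines both the largest size of an extension of $S$ by known elements and the best weight of an extension of that size. ◀

For the decision problem, the size depends on $k$ alone.

▶ **Corollary 14.** *For either problem over $\mathbb Q$, let all elements have fixed integer weights in $[-W,W]$, and let an integer $\theta$ be given. In randomized time polynomial in the input length and $W$, one can compute $\mathcal O(k^7)$ bits that, with probability at least $1-4^{-k}$, determine for all $F'\subseteq F$ whether some solution avoiding $F'$ has weight at least $\theta$.*

**Proof.** We may assume that $|\theta|\le nW+1$. If $\sigma<2^k$, we output the string of Theorem 12, the threshold, and the weights of $F$.

Otherwise we compute, for every $S$, the bit that says whether $w(S)+\operatorname{opt}(S)\ge\theta$. These bits determine all answers. By (5) and (6), the bit is 1 exactly if

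$$v(\hat f_S(\alpha^*))<2(Wn-\theta)+1-\sum_{e\in S}2(W-w_e).$$

Equality is impossible, since the right side is odd. With new variables $\beta_0$ and $\beta_e$ for $e\in F$, put $g_{S,1}=\hat f_S$ and $g_{S,0}=\beta_0\prod_{e\in S}\beta_e$. Extend $\alpha^*$ by $\beta_0=t^{2(Wn-\theta)+1}$ and $\beta_e=t^{-2(W-w_e)}$. This point selects the word of bits. The list from Lemma 3 depends only on $k$ and has length $2^{\mathcal O(k^3)}$, so a fingerprint of $\mathcal O(k^3)$ bits suffices. ◀

A simple count shows that the dependence on $W$ in Theorem 12 cannot be improved.

▶ **Proposition 15.** *For $k,W\ge2$, every encoding from which a deterministic decoder recovers the table with positive probability needs $\Omega(k^2\log W)$ bits in the worst case, even for bipartite matching.*

**Proof.** Let $j=\lfloor k/2\rfloor$. Take $K_{j,j}$ with edge weights in $[W]$, and attach an uncertain pendant edge to every vertex. If $k$ is odd, add an isolated uncertain edge. For an edge $uv$ of $K_{j,j}$, let $S$ contain the pendant edges at all vertices other than $u$ and $v$. Then $\operatorname{opt}(S)=w_{uv}$. So there are $W^{j^2}$ different tables, and each needs its own string. ◀

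## 5 Conclusion

We have shown that Linear Matroid Intersection and Linear Matroid Parity over $\mathbb Q$ can be preprocessed under uncertain presence and uncertain weights, provided that the known weights are polynomially bounded integers. The output has $\mathcal O(k^7+k^2\log(nW))$ bits. Theorem 2 uses nothing about matroids, so it applies to other weighted problems expressed by symbolic determinants with low-rank coefficient matrices in large characteristic.

Our methods leave three questions open.

- Can the preprocessing run in time polynomial in $\log W$? Lemma 11 shows that the size of the encoding is no obstacle.
- Does Theorem 12 hold in small characteristic, for example for binary matroids? There a function can vary although its derivatives vanish, and the flows of Lemma 5 are not available.
- Is there an encoding of similar size from which a single value $\operatorname{opt}(S)$ can be extracted in polynomial time, ideally an instance of the same problem?
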